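# Finite-Sample Confidence Bands for Doubly Censored Data That Adapt to the Loss of Information

Claude

*Autonomous unpublished manuscript*

We construct confidence intervals and bands for a distribution function $F$ from an iid sample of doubly censored observations. The only assumption is that the censoring times are independent of the lifetime, so right-censored data, current status data, and all intermediate cases are included. The basic result is an exponential inequality for the derivative of the nonparametric profile log-likelihood, with explicit constants that depend on neither the sample size nor the distributions. For any confidence level above one half, it yields an interval for $F(t)$ with guaranteed coverage whose expected length is optimal at every $F$ and every censoring distribution, up to a factor depending only on the level. It also yields a simultaneous band with guaranteed coverage that, with high probability, is within a logarithmic factor of the same benchmark at every $t$. A third consequence is a Dvoretzky–Kiefer–Wolfowitz inequality for the nonparametric maximum likelihood estimator. The constants are not sharp.

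KEY WORDS: Adaptive inference; Current status data; Double censoring; Fenchel conditions; Hellinger modulus; Profile likelihood.

## 1. INTRODUCTION

The subject of this article is inference for a distribution function $F$ when the observations are doubly censored and nothing is known about the censoring mechanism except its independence from the lifetime. The model contains both right censoring, where $F(t)$ is typically estimable at rate $n^{-1/2}$, and current status data, where the typical rate is $n^{-1/3}$. One dataset can behave in the first way at some times and in the second way at others.

Wellner and Zhan (1997) developed their hybrid algorithm in order to attach bootstrap bands to the nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1974). They sought a method of computation that would work regardless of how much information the censoring destroys. They cautioned that their bands could not be expected to be equally general.

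The existing theory treats the two ends of the model separately. Let $K(t)$ be the probability that $t$ lies in the window within which a lifetime is seen exactly. Under conditions that include positivity of $K$ inside the support of $F$, the NPMLE is asymptotically Gaussian (Chang 1990; Gu and Zhang 1993), the bootstrap is consistent (Wellner and Zhan 1996), and likelihood ratios have chi-squared limits (Murphy and van der Vaart 1997). For current status data $K$ vanishes. The limit laws are then different (Groeneboom and Wellner 1992; Banerjee and Wellner 2001), and the usual bootstrap methods are inconsistent (see Sen and Xu 2015; Groeneboom and Hendrickx 2017). The simulation design of Wellner and Zhan (1997) belongs to neither case, because $K$ decreases to zero there at a time that many lifetimes exceed.

Finite-sample results are also available at the two ends. Bitouzé, Laurent, and Massart (1999) proved an exponential bound for the Kaplan–Meier estimator. Hultberg, Zachariah, and Ribeiro (2026) gave bands for right-censored data with a known censoring law, and Dümbgen (1998) gave confidence sets for current status data. In the Gaussian white noise model, Dümbgen (2003) constructed adaptive bands for monotone functions, and Cai, Low, and Xia (2013) constructed intervals that are optimal up to a constant at each monotone function. We know of no corresponding results for double censoring.

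We obtain three such results. Each holds for every sample size, every $F$, and every independent censoring distribution, with no conditions on smoothness, ties, or $K$.

1. An explicit band covers $F$ with probability at least $1-\alpha$. With probability at least $1-\alpha$ its width is, at all $t$ simultaneously, at most a multiple of $\log(n/\alpha)$ times a lower bound that applies to every valid interval (Theorem 4.1).
2. For a single $t$ and $\alpha<1/2$, a widened likelihood ratio interval attains that lower bound in expectation, up to a factor depending only on $\alpha$ (Theorem 4.2). The lower bound applies even if the censoring distribution is known.
3. The weighted supremum used by Wellner and Zhan (1997), with a small adjustment of the weight, has a sub-Gaussian tail with absolute constants (Theorem 5.1).

All three come from one observation. The Fenchel conditions for the NPMLE link each observation time only to the next. Once the estimate and its Lagrange multiplier are specified at time $t$, the conditions can be solved backward in time, and each step uses only data already passed. Along this solution the product of the errors in the estimate and in the multiplier generates an exponential supermartingale. The number of parameters being fitted therefore never enters the bounds.

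## 2. DOUBLE CENSORING AND THE PROFILE LIKELIHOOD

Let $X$ be a real random variable with distribution function $F$. Let $(Y,Z)$ be independent of $X$ with law $G$, where $Y\le Z$, $Y\in[-\infty,\infty)$, and $Z\in(-\infty,\infty]$. We observe $n$ independent copies of

$$
(W,\Delta)=\begin{cases}(X,1)&\text{if } Y<X\le Z \quad\text{(exact)},\\ (Z,2)&\text{if } X>Z\quad\text{(right censored)},\\ (Y,3)&\text{if } X\le Y\quad\text{(left censored)}.\end{cases}
$$

Write $G_Y$ and $G_Z$ for the marginal distribution functions, and put $K=G_Y-G_Z$ and $K_-(s)=K(s-)$. The subdistributions of $W$ for the three types are

$$dH^{(1)}=K_-\,dF,\qquad dH^{(2)}=(1-F)\,dG_Z,\qquad dH^{(3)}=F\,dG_Y. \tag{1}$$

Their empirical versions are denoted by $H_n^{(j)}$.

*Example 2.1: Right Censoring.* Here $Y=-\infty$ and $K=1-G_Z$.

*Example 2.2: Current Status Data.* Here $Y=Z$ and $K\equiv0$.

### 2.1 Characterization of the Estimator

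An NPMLE $F_n$ is any maximizer, over all distribution functions $F'$, of

$$\ell(F')=\sum_{\Delta_i=1}\log F'\{W_i\}+\sum_{\Delta_i=2}\log(1-F'(W_i))+\sum_{\Delta_i=3}\log F'(W_i).$$

Define

$$\hat G_Y(t)=1-\int_{(t,\infty)}\frac{dH_n^{(3)}}{F_n},\qquad \hat G_Z(t)=\int_{(-\infty,t]}\frac{dH_n^{(2)}}{1-F_n},\qquad K_n=\hat G_Y-\hat G_Z .$$

Differentiating $\ell$ at $F_n$ toward each point mass gives the Fenchel conditions (cf. Wellner and Zhan 1997, thm. 3.1; Mykland and Ren 1996):

$$K_n\ge0,\qquad K_{n-}\,dF_n=dH_n^{(1)}. \tag{2}$$

Thus $(F_n,\hat G_Y,\hat G_Z)$ satisfies (1) for the empirical subdistributions. Because $\hat G_Y\ge\hat G_Z$, the quantile coupling gives a pair $Y\le Z$ with these marginals. The empirical distribution is therefore itself a double-censoring model, with lifetime distribution $F_n$.

### 2.2 A Recursion for the Profile Score

For $0\le x\le1$, let $\ell_t(x)=\max\{\ell(F'):F'(t)=x\}$. The terms of $\ell$ with $W_i\le t$ involve only the restriction of $F'$ to $(-\infty,t]$, and the others involve only its restriction to $(t,\infty)$. Maximizing the two groups separately gives

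$$\ell_t(x)=V_t(x)+\bar V_t(1-x),$$

where $V_t$ and $\bar V_t$ are concave. We write $\kappa_t$ and $\bar\kappa_t$ for their derivatives on $(0,1)$, and call

$$S_t(x)=\ell_t'(x)=\kappa_t(x)-\bar\kappa_t(1-x)$$

the *profile score*.

The function $V_t$ can be built by dynamic programming, as in other problems on a chain (e.g., Johnson 2013). Take a grid $t_1<\dots<t_m$ that contains $t$ and all censored $W_i$, and put $t_0=-\infty$. Start with $V(0)=0$ and $V=-\infty$ on $(0,\infty)$. A *step* with count $N$ replaces $V$ by

$$
V^+(x)=\begin{cases}\max_{0\le x'\le x}\{V(x')+N\log(x-x')\}&\text{(type 1)},\\ V(x)+N\log(1-x)&\text{(type 2)},\\ V(x)+N\log x&\text{(type 3)}.\end{cases}
$$

Logarithmic terms with $N=0$ are omitted. For each $t_j\le t$ in turn, make a step of type 1 for the exact observations in $(t_{j-1},t_j]$, followed by steps of types 2 and 3 for those censored at $t_j$. The result is $V_t$, up to an additive constant.

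The function $\bar V_t$ is built in the same way from the right, starting with the cell $(t_m,\infty)$ and with the roles of types 2 and 3 exchanged. The steps also make sense for real counts $N\ge0$.

Let $\kappa$ be the left derivative of $V$, with $\kappa=+\infty$ on $(-\infty,0]$. Initially $\kappa=-\infty$ on $(0,1)$.

**Lemma 2.1.** After a step of type 1, $\kappa^+\ge0$. For $0<x<1$, and for $k>0$ in the case of type 1, we have $\kappa^+(x)\ge k$ if and only if $\kappa(x')\ge k'$, where

$$
(x',k')=\begin{cases}(x-N/k,\ k)&\text{(type 1)},\\ (x,\ k+N/(1-x))&\text{(type 2)},\\ (x,\ k-N/x)&\text{(type 3)}.\end{cases} \tag{3}
$$

Moreover, the following hold.

(a) $V_t$ and $\bar V_t$ are differentiable on $(0,1)$. The functions $x\kappa_t(x)$ and $x\bar\kappa_t(x)$ are nonincreasing and at most $n$.

(b) $S_t(x)$ is nondecreasing in $t$.

(c) Adding a left-censored observation, or an exact observation with $W\le t$, cannot decrease $\kappa_t$ or increase $\bar\kappa_t$. Adding any other observation has the opposite effect.

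(d) $nK_n(t)$ is a supergradient of $V_t$ at $F_n(t)$ and of $\bar V_t$ at $1-F_n(t)$. If the finite values of $Y$ and $Z$ lie in the grid and the counts are replaced by their means, then the same is true with $(F,K)$ in place of $(F_n,K_n)$.

Iterating (3) decides in one backward pass through the sorted data whether $\kappa_t(x)\ge k$. The profile score can therefore be computed by bisection.

## 3. AN EXPONENTIAL INEQUALITY

The information about $F(t)$ is measured by a local version of the modulus of Donoho and Liu (1991). The squared Hellinger distance between the laws of one observation under $(F,G)$ and $(F',G)$ is

$$
h^2(F,F')=\int K_-\big(\sqrt{dF}-\sqrt{dF'}\big)^2+\int\big(\sqrt{1-F}-\sqrt{1-F'}\big)^2dG_Z+\int\big(\sqrt F-\sqrt{F'}\big)^2dG_Y .
$$

It is unchanged if $(Y,Z)$ is observed as well. Put

$$\omega_t(\varepsilon)=\sup\{|F'(t)-F(t)|:\ h^2(F,F')\le\varepsilon\}.$$

Convexity of $h^2$ in $F'$ gives the first of the following inequalities, and mixing $F$ with a point mass gives the second:

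$$\omega_t(c\varepsilon)\le c\,\omega_t(\varepsilon)\quad(c\ge1),\qquad \omega_t(\varepsilon)\ge\min(\varepsilon/4,\,1/2). \tag{4}$$

Throughout, $\theta=F(t)$ and

$$\beta(y)=14(1+y)^2e^{-y}.$$

**Theorem 3.1.** For all $n$, $F$, $G$, $t$, all $x\in(0,1)$, and all $y>0$, the following hold.

(a) We have
$$P\{(x-\theta)S_t(x)>y\}\le\beta(y).$$
The same bound holds with $S_t(x)$ replaced by $\kappa_t(x)-nK(t)$ or by $nK(t)-\bar\kappa_t(1-x)$.

(b) Let $d>0$. If $x^\circ$ lies strictly between $x$ and $\theta$, and $\omega_t(d/n)<|\theta-x^\circ|\le|x^\circ-x|$, then
$$P\{(x^\circ-x)S_t(x)<d-y\}\le\beta(y).$$

Part (a) says that the profile score rarely points strongly away from the truth. In particular, if $S_t(x)>0$, then $x-y/S_t(x)$ is a lower confidence bound for $F(t)$. (The product in (a) resembles the gradient statistic of Terrell 2002.) Part (b) says that the score points strongly toward the truth as soon as the model contains enough information for it to do so.

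The theorem rests on two lemmas. The first expresses the supermartingale property described in Section 1.

**Lemma 3.1.** Consider a finite sequence of steps, the first of type 1. Let $\kappa$ be the derivative obtained with independent Poisson counts, and let $V^\circ$ be the function obtained with their means. If $k^\circ$ is a supergradient of $V^\circ$ on $[0,1]$ at $x^\circ$, then for $0<x<1$ and $y>0$,

$$P\{(x-x^\circ)(\kappa(x)-k^\circ)>y\}\le e^{-y}.$$

The second lemma returns to a fixed sample size without losing a power of $n$. This is standard for events that are monotone in all counts (Mitzenmacher and Upfal 2005). Our events increase with some counts and decrease with the others.

**Lemma 3.2.** Divide the sample space into two classes. Let $A$ be an event that is preserved when a point of the first class is added to the sample or a point of the second class is deleted. If $A$ has probability $q$ when the sample size is Poisson with mean $n$, then for every $y>0$ its probability with sample size $n$ is at most $e^{-y}+4\pi(1+y)q$.

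## 4. CONFIDENCE BANDS AND INTERVALS

We begin with the benchmark, which follows from the two-point argument of Low (1997).

**Proposition 4.1.** Fix $G$, $t$, and $\alpha<1/2$. Let $J$ be a random interval that contains $F'(t)$ with probability at least $1-\alpha$ under every $(F',G)$. It may depend on $G$ and on all the $(Y_i,Z_i)$. Then under every $(F,G)$,

$$E|J|\ge(1/2-\alpha)^3\,\omega_t(1/n).$$

### 4.1 A Simultaneous Band

Let $n\ge2$ and $0<\alpha<1$. Define $\lambda>0$ by $n^2\beta(\lambda)=\alpha$, so that $\lambda$ is of order $\log(n/\alpha)$. Let $\xi$ range over the multiples of $1/n$ in $[0,1]$, and let $x$ range over those in $(0,1)$. Put

$$
\begin{aligned}
L(t)&=\max\{\xi:\ (x-\xi)S_t(x)>\lambda\text{ for some }x>\xi\},\\
U(t)&=\min\{\xi:\ (x-\xi)S_t(x)>\lambda\text{ for some }x<\xi\},
\end{aligned}
$$

with $L(t)=0$ or $U(t)=1$ if the corresponding set is empty.

**Theorem 4.1.** For all $F$ and $G$,

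$$P\{L(t)\le F(t)\le U(t)\text{ for all }t\}\ge1-\alpha$$

and

$$P\{F(t)-4\omega_t(3\lambda/n)\le L(t)\ \text{ and }\ U(t)\le F(t)+4\omega_t(3\lambda/n)\text{ for all }t\}\ge1-\alpha .$$

On the second event, (4) shows that the width is at most $24\lambda\,\omega_t(1/n)$ at every $t$.

### 4.2 An Interval at One Time Point

At a single time the logarithm can be removed. Let

$$[x^-,x^+]=\{x\in[0,1]:\ \ell_t(x)\ge\max\ell_t-\lambda\}$$

be the likelihood ratio interval, and let $w=x^+-x^-$. Widen it to

$$J_\lambda=[x^--w,\ x^++w].$$

**Theorem 4.2.** For $\lambda\ge10$ and all $n$, $F$, $G$, $t$,

$$P\{F(t)\notin J_\lambda\}\le210\,\lambda^4e^{-\lambda},\qquad E|J_\lambda|\le60\,\lambda\,\omega_t(1/n).$$

Given $\alpha<1/2$, choose $\lambda\ge10$ so that the first bound equals $\alpha$. By Proposition 4.1, no valid interval has smaller expected length than $J_\lambda$, at any $(F,G)$, by more than a factor depending on $\alpha$ alone.

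*Example 4.1: Exact Observations.* When $Y\le t<Z$, the indicator of $X\le t$ is observed. Hence $h^2(F,F')\ge K(t)(F'(t)-F(t))^2$, and $\omega_t(\varepsilon)\le\{\varepsilon/K(t)\}^{1/2}$.

*Example 4.2: From Current Status Data to Root-$n$ Rates.* On a fixed neighborhood of $t$, suppose that $F$ is Lipschitz, that $G_Y+G_Z$ has a density bounded away from zero, and that $K\ge\gamma\ge0$. Then

$$\omega_t(\varepsilon)\le C\min(\varepsilon^{1/3},\ \varepsilon^{1/2}\gamma^{-1/4}),$$

where $C$ does not depend on $\gamma$.

To see this, let $a=|F'(t)-F(t)|$. By monotonicity, $|F'-F|\ge a/2$ on an interval of length of order $a$, so $h^2\ge ca^3$. Next consider a window of length of order $\sqrt\gamma$ starting at $t$. If $|F'-F|\ge a/2$ throughout it, then $h^2\ge c\sqrt\gamma\,a^2$. Otherwise, $F$ and $F'$ give masses differing by at least $a/2$ to a subinterval, and $h^2\ge c\gamma a^2/(\sqrt\gamma+a)$. In all cases $h^2\ge ca^2\max(a,\sqrt\gamma)$.

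The expected length of $J_\lambda$ is thus $O(\min(n^{-1/3},n^{-1/2}\gamma^{-1/4}))$. The width bound for the band has the same form, with $n/\log n$ in place of $n$.

## 5. THE WEIGHTED BAND AND THE BOOTSTRAP

The band of Wellner and Zhan (1997) has half-width $c_n/\{\sqrt n\,K_n(t)\}$, where $c_n$ is a bootstrap quantile. Their weight is $K_n(t)-K_n(-\infty)$. We retain the constant $K_n(-\infty)$, which is needed, for instance, when there is no left censoring.

**Theorem 5.1.** There are absolute constants $C,c>0$ such that for all $n$, $F$, $G$, every choice of NPMLE, and all $z>0$,

$$P\Big\{\sqrt n\,\sup_t\ \max\{K(t),K_n(t)\}\,|F_n(t)-F(t)|>z\Big\}\le Ce^{-cz^2}.$$

Apart from the constants, this extends the inequality of Bitouzé et al. (1999) from right censoring to arbitrary double censoring.

**Corollary 5.1.** Choose $z_\alpha$ with $Ce^{-cz_\alpha^2}\le\alpha$. Then the band $F_n(t)\pm z_\alpha/\{\sqrt n\,K_n(t)\}$ covers $F$ on the whole line with probability at least $1-\alpha$. Moreover, for every dataset, the $1-\alpha$ quantile of the bootstrap distribution of $\sqrt n\sup_tK_n|F_n^*-F_n|$ is at most $z_\alpha$.

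The first statement is immediate. The second follows by applying the theorem to the model $(F_n,\hat G_Y,\hat G_Z)$ of Section 2.1.

This band carries no logarithmic factor, but it is uninformative where $K_n$ vanishes. Its intersection with the band of Theorem 4.1 has coverage at least $1-2\alpha$ and retains both width bounds.

## 6. DISCUSSION

Under independent double censoring, the nonparametric likelihood gives valid inference at every sample size. The statistician does not have to decide how much information has been lost. At a single time point, ignorance of the censoring distribution and of the local behavior of $F$ costs only a constant factor.

The constants are conservative. For $n=1{,}000$ and $\alpha=.05$, the band of Theorem 4.1 uses $\lambda\approx26$. For a quadratic profile log-likelihood this corresponds to about 10 standard errors on each side, so asymptotic methods will be much shorter where their assumptions hold. We have not evaluated the constants in Theorem 5.1. Corollary 5.1 also does not assert that the bootstrap quantile itself gives the nominal level.

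The argument uses the fact that each likelihood term involves a single time point. It does not cover interval censoring case 2.

## APPENDIX: PROOFS

### Proof of Lemma 2.1

Regard $V$ as a function on $[0,\infty)$, with $\log(1-x)=-\infty$ for $x\ge1$. Each step preserves concavity and upper semicontinuity. For types 2 and 3, (3) follows by differentiation.

For type 1, $V^+$ is nondecreasing, so $\kappa^+\ge0$. For $k>0$, let $\zeta(k)$ be the largest maximizer of $V(x)-kx$. For $x<1$ we have $\kappa(x)\ge k$ if and only if $x\le\zeta(k)$. Now $V^+(x)-kx$ is the maximum of $\{V(x')-kx'\}+\{N\log p-kp\}$ over $x'+p=x$. Hence $\zeta^+(k)=\zeta(k)+N/k$, which is (3).

(a) In a step of type 1 with $N>0$, the function $\zeta^+$ is strictly decreasing, so $\kappa^+$ has no jumps on $(0,1)$. If $N=0$, then $\kappa^+=\max(\kappa,0)$. Differentiability follows by induction.

After the first step $V=N\log x$, which is concave as a function of $\log x$. Steps of types 2 and 3 preserve this property. So do steps of type 1, because $V(e^{s+r})+Ns+N\log(1-e^r)$ is jointly concave in $(s,r)$. Thus $x\kappa(x)$ is nonincreasing. By (3), a step raises $\sup_x x\max\{\kappa(x),0\}$ by at most $N$.

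(b) Use a grid containing both times, and move the division between left and right forward one step at a time. Transferring a step of type 2 or 3 leaves $S$ unchanged. By (3), a step of type 1 can only increase the derivative to which it is applied. Transferring such a step from right to left can therefore only increase $\kappa$ and decrease $\bar\kappa$.

(c) By (3), each step preserves the order between two derivatives. Also, $\kappa^+$ is nondecreasing in $N$ for types 1 and 3, and nonincreasing in $N$ for type 2.

(d) In both cases the counts have the form (1), multiplied by $n$. We use the notation $(F,K)$ for either case. Apply $\log u\le u-1$ to each likelihood ratio. The terms with $W\le t$, evaluated at $F'$, exceed their value at $F$ by at most

$$n\int_{(-\infty,t]}\{K_-\,d(F'-F)+(F'-F)\,dK\}=nK(t)\{F'(t)-F(t)\}.$$

Terms with zero count make nonnegative contributions to this integral. The same calculation on $(t,\infty)$ gives $-nK(t)\{F'(t)-F(t)\}$. These are the two supergradient inequalities. ∎

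### Proof of Lemma 3.1

Let $\kappa^\circ$ be the derivative obtained with the means. For points $(x,k)$ and $(x_0,k_0)$ with $x,x_0<1$, put $a=x-x_0$ and $b=k-k_0$. We prove by induction on the number of steps that

$$
\begin{aligned}
P\{\kappa(x)\ge k\}&\le e^{-ab}&&\text{if }a,b>0\text{ and }\kappa^\circ(x_0)<k_0,\\
P\{\kappa(x)<k\}&\le e^{-ab}&&\text{if }a,b<0\text{ and }\kappa^\circ(x_0)\ge k_0 .
\end{aligned}\tag{A.1}
$$

Before any step, $\kappa=\kappa^\circ$ is nonincreasing and both events are empty.

Suppose that the last step has count $N$ with mean $\mu$. In the first line of (A.1) we have $x>x_0>0$, and also $k>k_0>0$ if the step is of type 1. In the second line the event is empty unless $x>0$ and, for type 1, $k>0$. We may therefore apply (3) to $(x,k)$ with count $N$, and to $(x_0,k_0)$ with count $\mu$.

The condition on $\kappa^\circ$ is preserved by this operation. Let $a'$ and $b'$ be the new differences. One of them is unchanged, and direct calculation gives

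$$a'b'=ab-N(1-\rho)+\mu(1/\rho-1),$$

where

$$\rho=\frac{k_0}{k},\qquad \rho=\frac{1-x_0}{1-x},\qquad \rho=\frac{x_0}{x}$$

for types 1, 2, and 3. In each case $\rho$ is positive and nonrandom.

The count $N$ is independent of the earlier steps. Given $N$, the probability of the event is at most $e^{-a'b'}$. This is the induction hypothesis if $a'b'>0$, and it is trivial otherwise. Finally,

$$Ee^{-a'b'}=e^{-ab}\exp\{\mu(e^{1-\rho}-1/\rho)\}\le e^{-ab},$$

because $\rho\le e^{\rho-1}$. This proves (A.1).

If $x>x^\circ$, then $\kappa^\circ(x_0)\le k^\circ$ for $x^\circ<x_0<x$. Use the first line of (A.1) with $k=k^\circ+y/(x-x^\circ)$, and let $x_0\downarrow x^\circ$ and $k_0\downarrow k^\circ$. If $x<x^\circ$, use the second line with the same $k$, with $k_0=k^\circ$, and with $x_0\uparrow x^\circ$. ∎

### Proof of Lemma 3.2

We use the following Poisson limit of the binomial inequalities of Zubkov and Serov (2013). If $N$ is Poisson with mean $\mu$, $m\ge0$ is an integer, and $s=\operatorname{sgn}(m-\mu)\{2(m\log(m/\mu)-m+\mu)\}^{1/2}$, then

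$$P(N\le m)\ge\Phi(s),\qquad P(N\ge m)\ge1-\Phi(s),$$

where $\Phi$ is the standard normal distribution function.

Let the first class have probability $p$. We take $0<p<1$; otherwise the argument is the same with one class omitted. Let $g(i,j)$ be the probability of $A$ given $i$ points of the first class and $j$ of the second. It is nondecreasing in $i$ and nonincreasing in $j$. We can therefore write $g(m,n-m)=\sum_{i=0}^m g_i$, with $g_i\ge0$ and $\sum g_i\le1$.

Let $B$ be binomial$(n,p)$, and let $N_1,N_2$ be independent Poisson variables with means $np$ and $n(1-p)$. The probability of $A$ with sample size $n$ is $\sum_m g_mP(B\ge m)$. Monotonicity of $g$ gives

$$q\ge\sum_m g_m\,q_m,\qquad q_m=P(N_1\ge m)\,P(N_2\le n-m).$$

It suffices to prove that $P(B\ge m)\le e^{-y}+4\pi(1+y)q_m$.

For $m\le np$ we have $q_m\ge1/4$. For $m>np$, let $s_1,s_2$ be the absolute values of $s$ for the two factors of $q_m$. Then $I=(s_1^2+s_2^2)/2$ is the Chernoff exponent of $B$, so $P(B\ge m)\le e^{-I}$. The inequality $1-\Phi(s)\ge\Phi'(s)/(1+s)$ for $s\ge0$ gives

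$$q_m\ge\frac{e^{-I}}{2\pi(1+s_1)(1+s_2)}\ge\frac{e^{-I}}{4\pi(1+I)}.$$

The required bound follows by considering $I\le y$ and $I>y$ separately. ∎

### Proof of Theorem 3.1

*Step 1: Censoring on a Grid.* Suppose that the finite values of $Y$ and $Z$ lie in a finite grid containing $t$. Let $V^\circ$ and $\bar V^\circ$ be computed from the mean counts, and let $k^\circ$ and $\bar k^\circ$ be supergradients at $x^\circ$ and $1-x^\circ$. Put

$$A=(x-x^\circ)(\kappa_t(x)-k^\circ),\qqu\bar A=(x-x^\circ)(\bar k^\circ-\bar\kappa_t(1-x)).$$

With a Poisson sample size, all counts are independent. By Lemma 3.1, $A$ and $\bar A$ are then independent and stochastically no larger than standard exponential variables. Each of $A$, $\bar A$, and $A+\bar A$ thus exceeds $y$ with probability at most $(1+y)e^{-y}$.

By Lemma 2.1(c), Lemma 3.2 applies to these three events. With sample size $n$, their probabilities are at most $\{1+4\pi(1+y)^2\}e^{-y}\le\beta(y)$.

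For (a), take $x^\circ=\theta$ and $k^\circ=\bar k^\circ=nK(t)$, as permitted by Lemma 2.1(d).

For (b), let $\Lambda(x)=V^\circ(x)+\bar V^\circ(1-x)$ and $S^\circ=k^\circ-\bar k^\circ$. Choose $F'$ whose cell masses attain $\Lambda(x^\circ)$, and which is proportional to $F$ within each cell of positive $F$-mass. Then $\Lambda(\theta)-\Lambda(x^\circ)$ is $n$ times the Kullback–Leibler divergence between the two observation laws. It is therefore at least $nh^2(F,F')$, which exceeds $d$ because $F'(t)=x^\circ$. By concavity,

$$(x^\circ-x)S^\circ\ge(\theta-x^\circ)S^\circ\ge d.$$

Since $A+\bar A=(x^\circ-x)(S^\circ-S_t(x))$, the event in (b) implies $A+\bar A>y$.

*Step 2: General Censoring.* Given $\eta>0$, choose a grid containing $t$, with $t<t_m$, such that each open gap has probability at most $\eta$ under both $G_Y$ and $G_Z$. The two unbounded gaps are included. Round the finite values of $Y$ and $Z$ up to the grid, sending those above $t_m$ to $t_m$. This gives a censoring law $G_\eta$ with the same value of $K(t)$.

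The functions $\kappa_t$ and $\bar\kappa_t$ depend only on the types of the observations and on the order relations among $W_1,\dots,W_n,t$. Rounding can change these only if some $Y_i$ or $Z_i$ lies in the last gap, or in a gap whose closure contains $t$, $X_i$, or a variable of another subject. By independence, this has probability $O(n^2\eta)$. Letting $\eta\to0$ proves (a).

For one subject, rounding changes $\Delta$ with probability $O(\eta)$, uniformly in the lifetime distribution. Compute Hellinger distances with the unrounded $(Y,Z)$ also observed. The triangle inequality shows that replacing $G$ by $G_\eta$ changes $h(F,F')$ by $O(\sqrt\eta)$, uniformly in $F'$. Step 1 therefore applies to $G_\eta$ with $d-o(1)$ in place of $d$. Letting $\eta\to0$ proves (b). ∎

### Proof of Proposition 4.1

Put $\delta=1/2-\alpha$. If $nh^2(F,F')\le\delta^2$, then the two laws of the sample are within $\delta$ in total variation. Under $F$, the interval then contains both $F(t)$ and $F'(t)$ with probability at least $1-2\alpha-\delta=\delta$. By (4),

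$$E|J|\ge\delta\,\omega_t(\delta^2/n)\ge\delta^3\omega_t(1/n).\qquad∎$$

### Proof of Theorem 4.1

*Coverage.* If $F(t)<L(t)$, then there are grid values $\xi<x$ with $F(t)<\xi$ and $(x-\xi)S_t(x)>\lambda$. Fix such a pair. For each $t$ with $F(t)<\xi$, the event $\{(x-\xi)S_t(x)>\lambda\}$ has probability at most $\beta(\lambda)$ by Theorem 3.1(a).

By Lemma 2.1(b), these events are nested in $t$. Their union is the limit of an increasing sequence of them, so it also has probability at most $\beta(\lambda)$. Pairs with $\xi>x$ are treated symmetrically. There are fewer than $n^2$ pairs in all.

*Width.* Fix distinct grid values $x,x^\circ\in(0,1)$. For each $t$ satisfying the hypotheses of Theorem 3.1(b) with $d=3\lambda$, the event $\{(x^\circ-x)S_t(x)<2\lambda\}$ has probability at most $\beta(\lambda)$. These events are again nested in $t$. With probability at least $1-\alpha$, none of them occurs for any pair and any such $t$.

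Work on this event. Fix $t$ and put $\omega=\omega_t(3\lambda/n)$. Let $x^\circ$ be the largest multiple of $1/n$ strictly below $\theta-\omega$. Let $a$ be the smallest multiple of $1/n$ with $a\ge\theta-x^\circ$.

If $x^\circ-2a\ge0$, then $aS_t(x^\circ-a)\ge2\lambda$, and so $L(t)\ge x^\circ-2a$. If $x^\circ-2a<0$, the same conclusion is trivial. Thus

$$L(t)\ge\theta-3\omega-5/n.$$

Since $\lambda>8$, (4) gives either $\omega\ge6/n$ or $\omega\ge1/2$. In both cases $L(t)\ge\theta-4\omega$. The bound on $U(t)$ is symmetric. ∎

### Proof of Theorem 4.2

The function $\ell_t$ is concave, finite on $(0,1)$, and continuous on $[0,1]$ as an extended real function. Hence $w>0$, and

$$S_t(x)\ge\lambda/w\quad(0<x\le x^-),\qquad S_t(x)\le-\lambda/w\quad(x^+\le x<1). \tag{A.2}$$

*Length.* Let $y\ge\lambda$ and $a>\omega_t(3y/n)$. If $\theta-3a>0$, then Theorem 3.1(b) gives $aS_t(\theta-2a)\ge2y$, except with probability at most $\beta(y)$. By concavity this implies $x^-\ge\theta-3a$. Argue likewise on the right, and let $a$ decrease. We obtain

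$$P\big\{[x^-,x^+]\not\subset[\theta-3\omega_t(3y/n),\ \theta+3\omega_t(3y/n)]\big\}\le2\beta(y). \tag{A.3}$$

By (4), $P\{w>18y\,\omega_t(1/n)\}\le2\beta(y)$. Since $\int_{10}^\infty2\beta<1$,

$$E|J_\lambda|=3Ew\le54(\lambda+1)\,\omega_t(1/n)\le60\lambda\,\omega_t(1/n).$$

*Coverage.* Let $r$ be the distance from $\theta$ to $[x^-,x^+]$. Noncoverage means that $r>w$. Put

$$a_0=\omega_t(e^{-2\lambda}/n),\qquad a_1=3\omega_t(3\lambda/n).$$

By (4), $0<a_1\le9\lambda e^{2\lambda}a_0$. We consider three ranges of $r$.

First, $P(r>a_1)\le2\beta(\lambda)$ by (A.3).

Second, suppose that $w<r\le a_0/8$. Then $[x^-,x^+]$ lies within $a_0/4$ of $\theta$. Fix $F'$ with $nh^2(F,F')\le e^{-2\lambda}$ and $|F'(t)-\theta|\ge a_0/2$. Let $x$ be the point at distance $a_0/4$ from $\theta$ in the direction of $F'(t)$. By (A.2),

$$(x-F'(t))S_t(x)\ge\frac{a_0\lambda}{4w}>\lambda.$$

This event has probability at most $\beta(\lambda)$ under $F'$. Under $F$ its probability is therefore at most $\beta(\lambda)+e^{-\lambda}$.

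Third, suppose that $r>w$ and $a_0/8<r\le a_1$. Put $r_j=a_1(1-1/\lambda)^j$. There is an index

$$1\le j\le\lceil\lambda\log(72\lambda e^{2\lambda})\rceil\le2.7\lambda^2$$

with $(1-1/\lambda)r\le r_j\le r$. By (A.2), one of the points $x=\theta\pm r_j$ lies in $(0,1)$ and satisfies $(x-\theta)S_t(x)>\lambda-1$. This has probability at most $5.4\lambda^2\beta(\lambda-1)$.

For $\lambda\ge10$, the three bounds sum to at most $210\lambda^4e^{-\lambda}$. ∎

### Proof of Theorem 5.1

The letters $c$ and $C$ denote positive absolute constants whose values may change. The weights and $|F_n-F|$ are at most 1. We may thus assume that $z_0\le z\le\sqrt n$ for a large absolute constant $z_0$.

Put $D=F_n-F$, $Q=K_n-K$, and

$$T_t(x)=\max\big\{(x-F(t))(\kappa_t(x)-nK(t)),\ (x-F(t))(nK(t)-\bar\kappa_t(1-x))\big\}.$$

By Theorem 3.1(a), for nonrandom $t$ and $x$,

$$P\{T_t(x)>y\}\le2\beta(y). \tag{A.4}$$

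*Step 1: A Deterministic Inequality.* In this step all functions are evaluated at $t$. Let $u=\sqrt n|D|$, $\bar x=(F+F_n)/2$, and $v=\bar x(1-\bar x)$. If $F<x<F_n$, then Lemma 2.1(a) and (d) give

$$x\kappa_t(x)\ge nK_nF_n,\qquad(1-x)\bar\kappa_t(1-x)\le nK_n(1-F_n).$$

If $F_n<x<F$, both inequalities are reversed. In either case,

$$T_t(x)\ge n|x-F|\max\left\{|Q|,\ \frac{K_n|F_n-x|}{2x(1-x)}\right\}.$$

Also $x(1-x)\le4v$. For $x$ in the middle half of the interval between $F$ and $F_n$, it follows that

$$T_t(x)\ge c\max\{u\sqrt n|Q|,\ K_nu^2/v\}. \tag{A.5}$$

*Step 2: A Crude Uniform Bound.* We claim that

$$P\{T_t(i/n)>y\text{ for some }0<i<n\text{ and }t\notin\{W_1,\dots,W_n\}\}\le Cn^3e^{-y/3}. \tag{A.6}$$

Assume $y>1$, and let $\delta=e^{-y/2}/(4n^2)$. Choose at most $C/\delta$ time points so that each open gap between them has mass at most $\delta$ under $F$, $G_Y$, and $G_Z$. Except with probability at most $e^{-y/2}$, no gap contains two observations.

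Let $t$ lie in a gap and not be an observation time. Then $(\kappa_t,\bar\kappa_t)$ equals its one-sided limit at one end of the gap. Both derivatives lie in $[0,n^2]$ at the relevant arguments, so $T_t(i/n)$ is within 1 of the corresponding limit. By Fatou's lemma, these limits also satisfy (A.4). A union bound over the time points, the one-sided limits, and $i$ gives (A.6).

*Step 3: Reduction to a Moderate Range.* Suppose that $u\max(K,K_n)>z$ at some $t$. By right continuity, we may take $t$ not to be an observation time. Then $u>z$ and $R=u/v\ge4z$.

If $K>2K_n$, then $u\sqrt n|Q|\ge z\sqrt n/2$. Otherwise $K_nu>z/2$, and so $K_nu^2/v\ge zR/2$. The middle half in (A.5) contains a multiple of $1/n$. By (A.5) and (A.6), the cases $K>2K_n$ and $R>n^{1/20}$ together have probability at most

$$Cn^3\exp\{-cz\max(z,n^{1/20})\}\le Ce^{-cz^2}.$$

It remains to consider times $t$ with $K_nu>z/2$ and $R\le n^{1/20}$. At such a time $v\ge1/R$ and $|D|\le1/R$. Hence

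$$K_n(t)\ge\frac1R,\qquad\min\{F(t),F_n(t),1-F_n(t)\}\ge\frac1{2R}. \tag{A.7}$$

*Step 4: Moving to a Nonrandom Time.* Let $M$ be the least power of 2 that is at least $\max\{R,\sqrt n|Q(t)|\}$. Then $4z\le M\le2\sqrt n$. For each power of 2 in this range, put

$$\delta=c_0M^{-4},\qquad\tau=\frac{c_0}{\sqrt n\,\min(M,n^{1/20})},$$

where $c_0$ is a small absolute constant. Choose a grid of at most $CM^4$ time points whose open gaps have mass at most $\delta$ under $F$, $G_Y$, and $G_Z$.

Write $\nu_j=H_n^{(j)}-H^{(j)}$. We use the maximal form of Bernstein's inequality (Shorack and Wellner 1986, chap. 11): for a gap of mass at most $\delta\le1/2$, the supremum of $|\nu_j(I)|$ over its subintervals $I$ exceeds $\tau$ with probability at most $C\exp\{-cn\tau^2/(\delta+\tau)\}$. The sum over all gaps, types, and $M$ is at most

$$\sum_MCM^4\exp\{-c\min(M^2,n^{9/20})\}\le Ce^{-cz^2}.$$

The last inequality holds because $z\le n^{1/20}$ in the remaining case, so that $\min(M^2,n^{9/20})\ge c(z^2+\sqrt M)$. We exclude these events.

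Let $s$ be the last point of the $M$th grid with $s\le t$. It exists by (A.7). For small $c_0$, each $H_n^{(j)}(s,t]$ is at most $\delta+\tau\le1/(8R^2)$. Use (2) and (A.7), and proceed backward from $t$ through the observation times. By induction, $K_n$ never falls more than $4R/(8R^2)$ below $K_n(t)$, and $F_n$ never falls more than $2R/(8R^2)$ below $F_n(t)$. Thus on $[s,t]$,

$$K_n\ge K_n(t)/2\ge\frac1{2R},\qquad F_n\ge\frac1{4R},\qquad1-F_n\ge\frac1{2R}.$$

On this interval, $1/K_n$, $1/F_n$, and $1/(1-F_n)$ have supremum and total variation at most $CR$.

Subtracting (1) from its empirical counterpart gives

$$dD=\frac{d\nu_1-Q_-\,dF}{K_{n-}},\qquad dQ=\frac{d\nu_3-D\,dG_Y}{F_n}-\frac{d\nu_2+D\,dG_Z}{1-F_n}.$$

Let $\Theta$ be the supremum of $|D-D(t)|+|Q-Q(t)|$ on $[s,t]$. Integrating the terms in $\nu_j$ by parts, we obtain

$$\Theta\le CR\{\tau+\delta(2M/\sqrt n+\Theta)\},$$

where this $C$ does not depend on $c_0$. For small $c_0$ it follows that $\Theta\le n^{-1/2}$.

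*Step 5: Conclusion.* At time $s$ we now have

$$u(t)/2\le u(s)\le M,\qquad v(s)\le2v(t),$$

$$K_n(s)\ge K_n(t)/2,\qquad\sqrt n|Q(s)|\ge\sqrt n|Q(t)|-1.$$

If $R\ge M/2$, then $K_n(s)u(s)^2/v(s)\ge czM$. Otherwise $\sqrt n|Q(t)|>M/2$, and $u(s)\sqrt n|Q(s)|\ge czM$.

The middle half of the interval between $F(s)$ and $F_n(s)$ contains a point $x=F(s)+i/\sqrt n$, with $i$ an integer and $|i|\le M$. By (A.5), $T_s(x)\ge czM$. For each $M$ there are at most $CM^5$ such nonrandom pairs $(s,x)$. By (A.4), the remaining probability is at most

$$\sum_{M\ge4z}CM^5e^{-czM}\le Ce^{-cz^2}.\qquad∎$$
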